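\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\SV}{\mathit{SV}}
\newcommand{\one}{\mathbf{1}_{\Acc}}

\title{A Short Proof of the Permissive Supervisor Theorem for Finite Stochastic Discrete Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the permissive supervisor that Oura, Ushio, and Sakakibara construct from a discounted value function. The setting is a finite stochastic discrete event system with a safety condition, such as the one that bounded synthesis extracts from a linear temporal logic formula. Their main result has two parts. When the discount factor is close enough to one, the supervisor satisfies the safety condition with the largest probability attainable by a directed controller. For every discount factor, it is safe from each winning state and reaches as many states as any supervisor that is safe from there. We give a short, self-contained proof of both parts. First, we show that, for discount factors near one, a greedy control pattern does not increase the minimum violation probability in expectation. Next, we iterate this inequality, which proves optimality and justifies the merging of control patterns at the same time. The proof uses no Bellman optimality equation, no estimate of hitting times, and no classification of states into transient and recurrent ones.
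\end{abstract}

\section{Introduction}
\label{sec:intro}

Supervisory control, which goes back to Ramadge and Wonham \cite{RW}, steers an event-driven system by forbidding some of its controllable events. A supervisor is usually expected to forbid as little as possible. A directed controller \cite{HK} lies at the other extreme, since it allows at most one controllable event at each state. In a stochastic discrete event system (SDES) \cite{LW,KG}, the next event is drawn at random from the allowed ones. Allowing one more event then changes the probabilities of the others, so merging good directed controllers need not give a good supervisor.

Specifications are often written in linear temporal logic (LTL). Bounded synthesis \cite{SF,FJR} replaces an LTL formula by a safety condition that implies it. In \cite{OUS}, Oura, Ushio, and Sakakibara combined this reduction with a discounted penalty for unsafe states. Their supervisor merges all directed control patterns of value zero inside the winning region and uses one greedy pattern outside it. They showed that, for discount factors close to one, it satisfies the safety condition with the same probability as the best directed controller \cite[Theorem~4]{OUS}. They also showed that it is maximally permissive on the winning region \cite[Theorem~5]{OUS}. We refer to these two statements together as the permissive supervisor theorem.

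The proof of the first statement in \cite{OUS} passes through eight lemmas, a proposition, and two other theorems. It bounds the discounting error by conditional expected hitting times and Jensen's inequality. It relies on Bellman's theory to regard the greedy patterns as part of an optimal directed controller. Finally, it uses the recurrent classes of a Markov chain to identify staying safe with reaching the winning region, and so transfers optimality to the supervisor. In \cite[Theorem~2]{OU}, a related statement is made for semi-Markov decision processes, with a reference to \cite{OUS} for the argument. We know of no other proof of the statement about the supervisor.

For ordinary policies, the passage to discount factors near one is classical \cite{Bla}. In \cite[Corollary~2]{BWZP}, a threshold for the discount factor is obtained from the smallest gap between the satisfaction probabilities of two policies. In \cite{AASSB}, finite-horizon goal problems are analyzed by writing the return as a power of the discount factor. These short arguments concern policies that are optimal for the discounted problem. Used here, they would replace the first of the three steps above and leave the other two.

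On the other hand, it is well known that a policy for an undiscounted safety objective is optimal as soon as each of its actions conserves the optimal value. This principle comes from negative dynamic programming \cite{Str}, \cite[Chapter~7]{Put}. It appears for safety games in \cite[Theorem~5]{CAH} and \cite[Proposition~2]{KMST}, and a similar one-step inequality underlies the shields of \cite{HBG}.

In this paper, we apply that principle directly to the supervisor. Let $p$ be the minimum probability of violating the safety condition under directed control. The proof rests on two ideas.
\begin{enumerate}
\item We take the limit in the discount factor for single control patterns, not for controllers. A pattern that increases $p$ in expectation is not greedy when the discount factor is near one. Excluding finitely many actions in this way is a standard device; see, e.g., the proof of \cite[Corollary~3]{CB}.
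\item The transition operator of the supervisor then maps the set of functions between $0$ and $p$ into itself, and on this set it coincides with the operator of a directed controller. Thus one induction shows that the supervisor is neither worse nor better than the best directed controller.
\end{enumerate}

The contribution is the resulting proof, since the statements are those of \cite{OUS} and the tools are classical. It has two features.
\begin{enumerate}
\item It removes all three steps described above. It does not even need the existence of an optimal directed controller. Beyond the definitions, it uses only the Markov property, a geometric series, and monotone convergence.
\item It loses no strength. It covers every finite SDES whose unsafe states form a sink set, every starting state, and every way of breaking ties. Theorems~1--3 of \cite{OUS}, on directed controllers, follow as by-products.
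\end{enumerate}
The convergence of the learning algorithms in \cite[Section~VI]{OUS} is a separate matter, which we do not treat.

Section~\ref{sec:pre} recalls the model, and Section~\ref{sec:sup} introduces supervisors. Section~\ref{sec:dir} proves the one-step inequality. Section~\ref{sec:main} proves the permissive supervisor theorem. Section~\ref{sec:ex} shows by an example that the restrictions in its first part are needed.

\section{Preliminaries}
\label{sec:pre}

\emph{Notations:} Inequalities, minima, and limits of functions are understood pointwise. The indicator function of a set $X$ is $\mathbf{1}_X$. The model and the value functions below are those of \cite{OUS}.

\subsection{Stochastic Discrete Event Systems}

A finite SDES $D=(S,E,P_T,P_E)$ has a finite state set $S$ and a finite event set $E$. Each event is either controllable or uncontrollable. Each state $s$ has a nonempty set $E(s)$ of enabled events, of which the uncontrollable ones form the set $E_{uc}(s)$. For $e\in E(s)$, the next state has distribution $P_T(\cdot|s,e)$.

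A \emph{control pattern} at $s$ is a nonempty set $\xi$ with $E_{uc}(s)\subseteq\xi\subseteq E(s)$. It is \emph{directed} if it has at most one controllable event, and $\Xi_{dir}(s)$ is the set of directed patterns at $s$. Under $\xi$, the next event has distribution $P_E(\cdot|s,\xi)$, whose support is exactly $\xi$. No relation is assumed between the distributions for different patterns. For $f:S\to\mathbb{R}$, the expected value of $f$ after one step is
\begin{equation}
\label{eq:P}
(P_\xi f)(s)=\sum_{e\in\xi}P_E(e|s,\xi)\sum_{s'\in S}P_T(s'|s,e)f(s').
\end{equation}
We use two immediate properties of control patterns.
\begin{itemize}
\item[(a)] Every pattern $\xi$ at $s$ is a union of directed patterns. Indeed, either $\xi=E_{uc}(s)$ is itself directed, or $\xi$ is the union of the sets $E_{uc}(s)\cup\{e\}$ over its controllable events $e$.
\item[(b)] For $f\geq0$, we have $(P_\xi f)(s)=0$ if and only if $f$ vanishes at every state to which an event in $\xi$ can lead from $s$. Hence this equality passes to unions of patterns and to smaller patterns.
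\end{itemize}

\subsection{Safety Conditions}

We fix a \emph{sink set} $\Acc\subseteq S$, that is, a set that no transition of positive probability leaves. Its states are called \emph{unsafe}. The safety condition $\varphi_B=\mathbf{G}\neg\Acc$ requires that no unsafe state is ever visited.

In \cite{OUS}, $D$ is the product $D^\otimes$ of a labeled SDES and a determinized $K$-co-B\"uchi automaton for an LTL formula, and $\Acc$ is its sink set $\Acc^\otimes$. The theorems there concern $\varphi_B$ on this product. They are therefore special cases of the ones below, and we need nothing further about the automaton.

\section{Supervised Stochastic Discrete Event Systems}
\label{sec:sup}

A \emph{supervisor} $\SV$ assigns a control pattern $\SV(s)$ to each state $s$. It is a \emph{directed controller} if all these patterns are directed. The letter $d$ always ranges over the finitely many directed controllers. We write $d\subseteq\SV$ if $d(s)\subseteq\SV(s)$ for all $s$. A \emph{path under} $\SV$ is a sequence $s_0e_0s_1\ldots$ with $e_t\in\SV(s_t)$ and $P_T(s_{t+1}|s_t,e_t)>0$. The states on such paths from $s$ form the \emph{reachable set} $Re_{\SV}(s)$.

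A supervisor induces a Markov chain with transition operator $(P_{\SV}f)(s)=(P_{\SV(s)}f)(s)$. Let $Pr_{\SV}(s\models\varphi_B)$ be the probability that this chain, started at $s$, satisfies $\varphi_B$. We define the violation probabilities
\[
p_{\SV}(s)=1-Pr_{\SV}(s\models\varphi_B),\qquad p=\min_d p_d .
\]
Note that $\one\leq p$. Since $\Acc$ is a sink set, the events $\{s_t\in\Acc\}$ increase with $t$, and so
\begin{equation}
\label{eq:lim}
p_{\SV}=\lim_{t\to\infty}P_{\SV}^{\,t}\one,\qquad P_{\SV}\,p_{\SV}=p_{\SV}.
\end{equation}

\begin{definition}[Winning region]
A supervisor $\SV$ is \emph{winning} at $s$ if $p_{\SV}(s)=0$. The \emph{winning region} $W$ consists of the states at which some supervisor is winning.
\end{definition}

Every finite path under $\SV$ has positive probability. So $\SV$ is winning at $s$ if and only if no path from $s$ under $\SV$ meets $\Acc$, which is called sure satisfaction in \cite{OUS}. In that case, $\SV$ is winning at every state of $Re_{\SV}(s)$, and every $d\subseteq\SV$ is winning at $s$. Such a $d$ exists by (a), and hence
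\begin{equation}
\label{eq:W}
W=\{s\in S\mid p(s)=0\}.
\end{equation}

\section{Values of Directed Control Patterns}
\label{sec:dir}

In this section, we first evaluate the discounted return and then derive the one-step inequality from it.

\subsection{Rewards and Expected Returns}

\begin{definition}[Value functions]
\label{def:value}
Fix $r_n<0$ and $\gamma_{acc}\in(0,1)$, and let $\gamma\in(0,1)$. At an unsafe state, the reward is $\mathcal{R}=(1-\gamma_{acc})r_n$ and the discount is $\Gamma=\gamma_{acc}$. At any other state, $\mathcal{R}=0$ and $\Gamma=\gamma$. For $\xi\in\Xi_{dir}(s)$, let
\[
Q_d(s,\xi)=\mathbb{E}\Big[\sum_{t=0}^{\infty}\mathcal{R}(s_{t+1})\prod_{k=1}^{t}\Gamma(s_k)\Big],
\]
where $s_0=s$, the first step uses $\xi$, and all later steps use $d$. Let $V_d(s)=Q_d(s,d(s))$, $Q^\ast=\max_dQ_d$, and $V^\ast=\max_dV_d$.
\end{definition}

All these values are nonpositive. Since $Q^\ast(s,d(s))\geq V_d(s)$ for every $d$, we have
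\begin{equation}
\label{eq:greedy}
\max_{\xi\in\Xi_{dir}(s)}Q^\ast(s,\xi)\geq V^\ast(s).
\end{equation}

\begin{lemma}
\label{lem:return}
For any $d$, $s\in S$, and $\xi\in\Xi_{dir}(s)$,
\[
\lim_{\gamma\uparrow1}Q_d(s,\xi)=r_n\,(P_\xi p_d)(s).
\]
For each $\gamma\in(0,1)$, we have $Q_d(s,\xi)=0$ if and only if $(P_\xi p_d)(s)=0$.
\end{lemma}

\begin{IEEEproof}
A path that avoids $\Acc$ has return $0$. If the first unsafe state among $s_1,s_2,\ldots$ is $s_{m+1}$, then all later states are unsafe, and the return is $\gamma^m(1-\gamma_{acc})r_n\sum_{j\geq0}\gamma_{acc}^j=r_n\gamma^m$. Let $c_m$ be the probability of this case, which does not depend on $\gamma$. Then
\[
Q_d(s,\xi)=r_n\sum_{m\geq0}c_m\gamma^m,\qquad \sum_{m\geq0}c_m=(P_\xi p_d)(s),
\]
where the second equality comes from conditioning on $s_1$. Both claims follow because $c_m\geq0$.
\end{IEEEproof}

For $\xi=d(s)$, we have $(P_\xi p_d)(s)=p_d(s)$ by (\ref{eq:lim}). Thus $V_d$ tends to $r_np_d$ and has the same zeros as $p_d$.

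\subsection{A One-Step Inequality}

\begin{lemma}
\label{lem:step}
There exists $\gamma'\in(0,1)$ such that, for all $\gamma\in(\gamma',1)$, $s\in S$, and $\xi\in\Xi_{dir}(s)$,
\[
Q^\ast(s,\xi)\geq V^\ast(s)\ \Longrightarrow\ (P_\xi p)(s)\leq p(s).
\]
\end{lemma}

\begin{IEEEproof}
Suppose that $(P_\xi p)(s)>p(s)$, a condition that does not involve $\gamma$. Finite maxima commute with limits, so Lemma~\ref{lem:return}, $r_n<0$, and $p_d\geq p$ give
\begin{align*}
\lim_{\gamma\uparrow1}Q^\ast(s,\xi)&=r_n\min_d(P_\xi p_d)(s)\leq r_n(P_\xi p)(s)\\
&<r_np(s)=\lim_{\gamma\uparrow1}V^\ast(s).
\end{align*}
Hence $Q^\ast(s,\xi)<V^\ast(s)$ for all $\gamma$ near $1$. There are finitely many pairs $(s,\xi)$, so one $\gamma'$ serves for all of them.
\end{IEEEproof}

\section{Analysis of the Permissive Supervisor}
\label{sec:main}

The supervisor constructed in \cite{OUS} is
\begin{equation}
\label{eq:SV}
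\SV^\ast(s)=
\begin{cases}
\bigcup\{\xi\in\Xi_{dir}(s)\mid Q^\ast(s,\xi)=0\}, & s\in W,\\
\xi^\ast_s, & s\notin W,
\end{cases}
\end{equation}
where $\xi^\ast_s$ is any element of $\argmax_{\xi\in\Xi_{dir}(s)}Q^\ast(s,\xi)$. Lemma~\ref{lem:step} applies to the second case by (\ref{eq:greedy}). The next lemma deals with the first.

\begin{lemma}
\label{lem:win}
For any $\gamma\in(0,1)$ and $s\in W$, the following hold.
\begin{enumerate}
\item If $\SV$ is winning at $s$, then $\SV(s)\subseteq\SV^\ast(s)$. In particular, $\SV^\ast(s)$ is nonempty, and so is a control pattern.
\item $(P_{\SV^\ast}p)(s)=0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) Let $\xi\subseteq\SV(s)$ be a directed pattern. By (a), there is $d\subseteq\SV$ with $d(s)=\xi$. It is winning at $s$, so $Q_d(s,\xi)=0$ and hence $Q^\ast(s,\xi)=0$. By (a) again, these patterns $\xi$ cover $\SV(s)$.

2) If $Q^\ast(s,\xi)=0$, then $(P_\xi p)(s)\leq(P_\xi p_d)(s)=0$ for some $d$ by Lemma~\ref{lem:return}. By (b), the equality $(P_\xi p)(s)=0$ passes to the union of these patterns.
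\end{IEEEproof}

We now prove the main statement, \cite[Theorem~4]{OUS}.

\begin{theorem}
\label{thm:main}
Given a finite SDES with a sink set $\Acc$ and the value functions of Definition~\ref{def:value}, there exists $\gamma'\in(0,1)$ such that, for every $\gamma\in(\gamma',1)$, every choice of the maximizers in (\ref{eq:SV}), and every $s\in S$,
\[
Pr_{\SV^\ast}(s\models\varphi_B)=\max_{d}Pr_d(s\models\varphi_B),
\]
where the maximum is over the directed controllers.
\end{theorem}

\begin{IEEEproof}
Take $\gamma'$ from Lemma~\ref{lem:step}. By (a), there is a directed controller $d\subseteq\SV^\ast$ that agrees with $\SV^\ast$ outside $W$. We claim that
\begin{equation}
\label{eq:box}
0\leq f\leq p\ \Longrightarrow\ 0\leq P_{\SV^\ast}f=P_df\leq p .
\end{equation}
At $s\in W$, both $P_{\SV^\ast}f$ and $P_df$ vanish by 2) of Lemma~\ref{lem:win} and (b). At $s\notin W$, both equal $(P_{\xi^\ast_s}f)(s)$, and $(P_{\xi^\ast_s}f)(s)\leq(P_{\xi^\ast_s}p)(s)\leq p(s)$ by (\ref{eq:greedy}) and Lemma~\ref{lem:step}. This proves (\ref{eq:box}).

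Iterating (\ref{eq:box}) from $f=\one$ gives $P_{\SV^\ast}^{\,t}\one=P_d^{\,t}\one\leq p$ for all $t$. By (\ref{eq:lim}), $p_{\SV^\ast}=p_d\leq p$. Since $p\leq p_d$ by definition, $p_{\SV^\ast}=p$.
\end{IEEEproof}

Next, we prove \cite[Theorem~5]{OUS}, with an inclusion of reachable sets in place of an inequality between their sizes. The argument is the usual one for the most permissive strategy in a safety game \cite{BJW}.

\begin{theorem}
\label{thm:perm}
In the setting of Theorem~\ref{thm:main}, let $\gamma\in(0,1)$ be arbitrary and let $s\in W$. Then no path from $s$ under $\SV^\ast$ meets $\Acc$. Moreover, $Re_{\SV}(s)\subseteq Re_{\SV^\ast}(s)$ for every supervisor $\SV$ that is winning at $s$.
\end{theorem}

\begin{IEEEproof}
By 2) of Lemma~\ref{lem:win}, (b), and (\ref{eq:W}), no transition under $\SV^\ast$ leaves $W$, and $W$ is disjoint from $\Acc$. If $\SV$ is winning at $s$, it is winning at each $s'\in Re_{\SV}(s)$, so $\SV(s')\subseteq\SV^\ast(s')$ by 1) of Lemma~\ref{lem:win}. Thus every path from $s$ under $\SV$ is a path under $\SV^\ast$.
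\end{IEEEproof}

This completes the proof of the permissive supervisor theorem. Taking $s$ to be the initial state in Theorem~\ref{thm:perm} gives \cite[Corollary~1]{OUS}. We did not need \cite[Theorems~1--3]{OUS}, but they follow from the same lemmas. Call $d$ \emph{optimal} if $V_d=V^\ast$.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, the following hold, the first two for every $\gamma\in(0,1)$.
\begin{enumerate}
\item $W=\{s\mid V^\ast(s)=0\}$, and every optimal directed controller is winning at every state of $W$.
\item $s\in W$ if and only if $Q^\ast(s,\xi)=0$ for some $\xi\in\Xi_{dir}(s)$.
\item If $\gamma\in(\gamma',1)$, with $\gamma'$ from Lemma~\ref{lem:step}, then $p_d=p$ for every optimal directed controller $d$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Each $V_d$ is nonpositive and has the same zeros as $p_d$, so 1) follows from (\ref{eq:W}). For the rest, note that by (\ref{eq:lim}),
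\begin{equation}
\label{eq:super}
\one\leq g\ \text{ and }\ P_dg\leq g\ \Longrightarrow\ p_d\leq g .
\end{equation}

2) The ``only if'' part is contained in 1) of Lemma~\ref{lem:win}. Conversely, if $Q^\ast(s,\xi)=0$, then $(P_\xi p_d)(s)=0$ for some $d$. Let $d'$ use $\xi$ at $s$ and agree with $d$ elsewhere. Then $P_{d'}p_d\leq p_d$, so $p_{d'}\leq p_d$ by (\ref{eq:super}). Hence $p_{d'}(s)=(P_\xi p_{d'})(s)=0$.

3) We have $Q^\ast(s,d(s))\geq V_d(s)=V^\ast(s)$ for all $s$. Lemma~\ref{lem:step} gives $P_dp\leq p$, and (\ref{eq:super}) gives $p_d\leq p$.
\end{IEEEproof}

\begin{remark}
The proof also avoids two steps of \cite{OUS} that need a further argument as written. In Lemma~2 there, a conditional expected hitting time is said to be finite because the hitting time is finite on each violating path. In Theorem~3 there, the threshold for $\gamma$ is chosen from a gap between discounted values, although that gap itself depends on $\gamma$. Both steps can be repaired, by a geometric tail bound and by the argument of \cite[Corollary~2]{BWZP}, respectively. Neither repair is needed here.
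\end{remark}

\section{Example}
\label{sec:ex}

Like \cite[Theorem~4]{OUS}, Theorem~\ref{thm:main} lets $\gamma'$ depend on the system and compares $\SV^\ast$ with directed controllers only. We show that neither restriction can be dropped from Theorem~\ref{thm:main}.

Let $S=\{s,w,y,z\}$, $\Acc=\{z\}$, and $0<\alpha<1/2$. An uncontrollable event $u$ leads from $w$ to $w$ and from every other state to $z$. Two controllable events $a$ and $b$ are enabled at $s$ only. The event $a$ leads to $z$ with probability $\alpha$ and otherwise to $w$. The event $b$ leads to $y$ or $w$ with probability $1/2$ each. All events in a control pattern are equally likely. Then $W=\{w\}$, and Table~\ref{tab:ex} lists the patterns at $s$.

\begin{table}[htbp]
\caption{Control patterns at the state $s$.}
\label{tab:ex}
\centering
\begin{tabular}{l c c}\hline
Pattern $\xi$ & Violation probability & $Q^\ast(s,\xi)/r_n$\\ \hline
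$\{u\}$ & $1$ & $1$\\
$\{u,a\}$ & $1/2+\alpha/2$ & $1/2+\alpha/2$\\
$\{u,b\}$ & $3/4$ & $1/2+\gamma/4$\\
$\{u,a,b\}$ & $1/2+\alpha/3$ & not directed\\ \hline
\end{tabular}
\end{table}

The safest directed pattern is $\{u,a\}$, but $\SV^\ast$ selects $\{u,b\}$ whenever $\gamma<2\alpha$. Hence $\gamma'\geq2\alpha$, which can be arbitrarily close to $1$. Moreover, $\{u,a,b\}$ is strictly safer than every directed pattern, because it makes $u$ less likely. So $\SV^\ast$ need not be optimal among all supervisors at states outside $W$.

\section{Conclusion}

This paper gave a short proof of the permissive supervisor theorem of \cite{OUS} for finite SDESs with a sink set of unsafe states. For discount factors near one, greedy patterns do not increase the minimum violation probability of directed control in expectation. On the winning region, merged patterns keep that probability at zero. One induction then yields optimality relative to directed controllers, and an inclusion of paths yields maximal permissiveness on the winning region.

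\end{document}
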